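# A SHORT PROOF OF THE LIMIT THEOREM FOR NONPARAMETRIC INSTRUMENTAL VARIABLES WITH PARTIAL IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Santos (2012), which describes the asymptotic behavior of a sieve test of a linear restriction in a partially identified instrumental variables model. As in the original, the data are i.i.d. with a square integrable outcome, the parameter space is a Sobolev ball, and the instrument weights are bounded and Lipschitz. The sieve has negligible bias and approaches the identified set from inside the ball. We write all sample moments as one Hilbert space valued average, which reduces the theorem to an elementary central limit theorem and a deterministic limit. No compact embedding of the parameter space, entropy bound, or stochastic expansion is needed. Under the original conditions on the tuning parameters, the same argument gives almost sure consistency of the bootstrap.

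KEYWORDS: Instrumental variables, partial identification, weak compactness, bootstrap.

## 1. INTRODUCTION

WHEN A REGRESSOR IS CHOSEN by the agents under study, its effect on an outcome is commonly recovered from an instrument $Z$ through the model

$$Y=\theta_0(X)+\varepsilon,\qquad E[\varepsilon|Z]=0. \tag{1}$$

Without a parametric form, the instrument need not determine $\theta_0$ (Newey and Powell (2003)). Within a class $\Theta$ of smooth functions, the data then reveal only the identified set

$$\Theta_0\equiv\{\theta\in\Theta:E[Y-\theta(X)|Z]=0\}. \tag{2}$$

Santos (2012) showed how to test whether some member of $\Theta_0$ obeys a given linear restriction. His main result, Theorem 3.1, finds the limit of the test statistic under both hypotheses. The proof takes nine auxiliary lemmas and about seventeen journal pages. It establishes compactness of $\Theta$ in a weighted smoothness norm, bounds the entropy of $\Theta$, and applies a bracketing central limit theorem. It then proves consistency of the minimizer and expands the criterion over neighborhoods whose radii are tuned to the sieve.

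Here we replace these steps with two observations. First, $Y-\theta(X)$ is the inner product of $(1,\theta)$ with a random vector that does not depend on $\theta$. A central limit theorem for that vector is automatically uniform in $\theta$, and the weak compactness of a Hilbert ball is all the compactness we need. Second, under the null, the population moment of every candidate function lies exactly in the subspace that appears in the limit. The lower bound on the statistic therefore needs no expansion, while the upper bound needs only one fixed direction at a time. Our assumptions are implied by those of Santos (2012), and our conclusions are his. We also reprove his bootstrap theorem, for which he used seven further lemmas.

Later work has mainly pursued generality. Hong (2017) treated semiparametric conditional moment models, while Zhu (2020) and Chernozhukov, Newey, and Santos (2023) obtained uniformly valid tests of shape restrictions. The closest later paper is Loh (2026), who characterized limits of general minimax statistics through contact sets and convex duality, and related them to the sieve limit studied here. He takes compactness, separation of the identified set, and a functional central limit theorem as hypotheses, so these remain to be verified in the present model. Our proof starts from the primitive conditions and uses no duality.

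Several ingredients are borrowed. The local perturbations of the sieve, the use of the extended continuous mapping theorem, and the probabilistic inputs to the bootstrap come from Santos (2012). Bounding an optimal value from both sides is standard (Shapiro (1991)), and Cárcamo, Cuevas, and Rodríguez (2020) used weak compactness in studying supremum functionals. Hilbert space methods for empirical processes on Sobolev balls go back to Giné (1975) and Marcus (1985). Our Lemma A.1 is a vector valued form of the theorem of Jain and Marcus (1975) for a Euclidean index set. Its proof follows the familiar Sobolev proof of Kolmogorov's continuity criterion, in the spirit of Zinn (1977). What we contribute is the short route from these ingredients to the theorem.

Section 2 describes the parameter space and the hypothesis. Section 3 states the limit theorems for the statistic and its bootstrap, and Section 4 concludes. The proofs follow in the Appendix.

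## 2. PARTIAL IDENTIFICATION

### 2.1. *Smoothness Restrictions*

Let $\mathcal X\subseteq\mathbf R^{d_x}$ be the support of $X$, and write $\|\theta\|_{L^2}^2\equiv E[\theta^2(X)]$. Given positive integers $m$ and $m_0$, set

$$\|\theta\|_s^2\equiv\sum_{|\alpha|\le m+m_0}\int_{\mathcal X}[D^\alpha\theta(x)]^2(1+x'x)^{\delta_0}\,dx,\qquad \|\theta\|_c\equiv\max_{|\alpha|\le m}\sup_{x\in\mathcal X}|D^\alpha\theta(x)|(1+x'x)^{\delta/2}.$$

The corresponding Sobolev spaces are $W^s$ and $W^c$. The first is a separable Hilbert space, and the parameter space is its ball $\Theta\equiv\{\theta\in W^s:\|\theta\|_s\le B\}$.

ASSUMPTION 2.1: (i) *$m_0>d_x/2$ and $\delta_0\ge\delta\ge0$.* (ii) *$X$ has a density, and its support $\mathcal X$ obeys the uniform cone condition.*

The cone condition is that of Adams and Fournier (2003, Paragraph 4.8), applied to the interior of $\mathcal X$. It makes the boundary of $\mathcal X$ Lebesgue null, so we work on the interior and identify functions with their continuous versions.

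### 2.2. *Structure of the Hypothesis*

The restriction to be tested is $R\equiv\{\theta\in W^c:L(\theta)=l\}$.

ASSUMPTION 2.2: *$L$ is a bounded linear map from $W^c$ into a Banach space.*

Write $K\equiv\Theta\cap R$ and $K_0\equiv\Theta_0\cap R$. We suppose $K\neq\emptyset$, since otherwise there is nothing to test. The hypotheses are

$$H_0:K_0\ne\emptyset,\qquad H_1:K_0=\emptyset.$$

The next lemma contains everything we use about the parameter space. The symbol $\rightharpoonup$ denotes weak convergence in $W^s$.

LEMMA 2.1: *Under Assumptions 2.1 and 2.2:*

(i) *There is a bounded Borel map $x\mapsto\kappa_x\in W^s$ with $\theta(x)=\langle\kappa_x,\theta\rangle_s$ for all $\theta\in W^s$.*

(ii) *Every sequence in $K$ has a subsequence that converges weakly to a point of $K$.*

(iii) *If $\theta_n,\theta\in K$ and $\|\theta_n-\theta\|_{L^2}\to0$, then $\theta_n\rightharpoonup\theta$.*

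## 3. TEST STATISTIC

The conditional moment restriction is turned into unconditional ones by a measurable weight $w(t,z)$, as in Bierens (1990). The index $t$ ranges over a compact set $T\subset\mathbf R^{d_t}$.

ASSUMPTION 3.1: (i) *An integrable $V$ has $E[V|Z]=0$ if and only if $E[Vw(t,Z)]=0$ for every $t\in T$.* (ii) *There is an $M$ such that every $w(\cdot,z)$ is bounded by $M$ and is Lipschitz with constant $M$.*

Fix basis functions $p_1,p_2,\ldots$ in $W^s$ and integers $k_n\uparrow\infty$. Let $W_n^s$ be the span of $p_1,\ldots,p_{k_n}$, and put $K_n\equiv K\cap W^s_n$. For closed sets $T_n\subseteq T$, the statistic is

$$I_n(R)\equiv\inf_{\theta\in K_n}\max_{t\in T_n}\Big(\frac1{\sqrt n}\sum_{i=1}^n(y_i-\theta(x_i))w(t,z_i)\Big)^2. \tag{3}$$

### 3.1. *Definitions and Notation*

Define $A:W^s\to C(T)$ by $Ah\equiv E[h(X)w(\cdot,Z)]$, so that $\|Ah\|_\infty\le M\|h\|_{L^2}$. The sieve directions that preserve the restriction, and the closure of their image in $C(T)$, are the linear spaces

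$$N\equiv\bigcup_n\{h\in W_n^s:L(h)=0\},\qquad V_\infty(T)\equiv\overline{A(N)}.$$

Next we separate the data from the parameter. Let $\mathbb H\equiv\mathbf R\times W^s$, and let $\mathbb D$ be the separable Banach space of continuous maps $g:T\to\mathbb H$ with the supremum norm. For $g\in\mathbb D$ and $\theta\in\Theta$, define $g[\theta]\in C(T)$ by

$$g[\theta](t)\equiv\langle g(t),(1,\theta)\rangle .$$

By the Cauchy–Schwarz inequality, $\|g[\theta]\|_\infty\le(1+B)\|g\|$, and the family $\{g[\theta]:\theta\in\Theta\}$ is equicontinuous. Pointwise convergence within this family is thus uniform, which gives

$$\theta_n\rightharpoonup\theta\ \text{ in }\Theta\quad\Longrightarrow\quad\|g[\theta_n]-g[\theta]\|_\infty\to0. \tag{4}$$

The vector $\eta\equiv(Y,-\kappa_X)\in\mathbb H$ satisfies $\langle\eta,(1,\theta)\rangle=Y-\theta(X)$. All population and sample moments are therefore generated by

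$$\mu\equiv E[\eta\,w(\cdot,Z)],\qquad\hat\mu_n\equiv\frac1n\sum_{i=1}^n\eta_i\,w(\cdot,z_i),\qquad S_n\equiv\sqrt n(\hat\mu_n-\mu).$$

In particular, $\mu[\theta]=E[(Y-\theta(X))w(\cdot,Z)]$. By Assumption 3.1(i), this vanishes exactly when $\theta\in\Theta_0$.

### 3.2. *Asymptotic Distribution*

The remaining conditions concern the sample and the two sieves. We write $\pi_nt$ for a point of $T_n$ nearest to $t$.

ASSUMPTION 3.2: *The observations $(y_i,x_i,z_i)$ are i.i.d. copies of $(Y,X,Z)$, and $E[Y^2]<\infty$.*

ASSUMPTION 3.3: *$\rho_n\equiv\sup_{t\in T}\|t-\pi_nt\|=o(n^{-1/2})$.*

ASSUMPTION 3.4: *Each $\theta\in K$ has approximations $\Pi_n\theta\in K_n$ such that* (i) *$\|\theta-\Pi_n\theta\|_{L^2}\to0$. When $\theta\in K_0$, they also satisfy* (ii) *$\sqrt n\,\|A(\theta-\Pi_n\theta)\|_\infty\to0$ and* (iii) *$\sqrt n\,(B-\|\Pi_n\theta\|_s)\to\infty$.*

All of these conditions, and those above, follow from the hypotheses of Theorem 3.1 in Santos (2012). We do not need his further restrictions on $(m,\delta,\delta_0)$, his bounds on the density of $X$ and on the eigenvalues of the sieve, or uniformity over $\theta$ in Assumption 3.4.

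THEOREM 3.1: *Suppose Assumptions 2.1, 2.2, and 3.1–3.4 are satisfied. Under $H_0$,*

$$I_n(R)\xrightarrow{\mathcal L}\inf_{\theta\in\Theta_0\cap R,\ v\in V_\infty(T)}\|G(\cdot,\theta)-v\|_\infty^2,$$

*where $G$ is the tight centered Gaussian element of $L^\infty(T\times\Theta_0)$ with the covariance function of $(Y-\theta(X))w(t,Z)$. Under $H_1$,*

$$n^{-1}I_n(R)\xrightarrow{\text{a.s.}}\min_{\theta\in\Theta\cap R}\big\|E[(Y-\theta(X))w(\cdot,Z)]\big\|_\infty^2 .$$

The form of the null limit comes from the decomposition $\sqrt n\,\hat\mu_n[\theta]=S_n[\theta]+\sqrt n\,\mu[\theta]$. The second term always belongs to $V_\infty(T)$, so it can cancel no more of the first than that subspace allows. Assumption 3.4(iii) leaves enough room inside the ball to achieve this much cancellation.

REMARK 3.1: The proof uses only that the $W_n^s$ are increasing subspaces of $W^s$. It therefore also covers minimization over all of $\Theta\cap R$, whenever Assumption 3.4 holds for that choice.

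### 3.3. *Bootstrap Critical Values*

Let $\hat\mu_n^*$ be the analogue of $\hat\mu_n$ for $n$ draws from the empirical distribution, and set $S_n^*\equiv\sqrt n(\hat\mu_n^*-\hat\mu_n)$. With $p^{b}\equiv(p_1,\ldots,p_b)'$, define

$$D_n\equiv\{h=\beta'p^{b_n}:L(h)=0,\ \|\beta\|\le B_n\},\qquad\hat A_nh\equiv\frac1n\sum_{i=1}^nh(x_i)w(\cdot,z_i).$$

In this notation, the penalized bootstrap statistic of Santos (2012) is

$$I_n^*(R)\equiv\inf_{\theta\in K_n,\,h\in D_n}\max_{t\in T_n}\Big\{\big(S_n^*[\theta](t)-\hat A_nh(t)\big)^2+\lambda_n\big(\hat\mu_n[\theta](t)\big)^2\Big\}. \tag{5}$$

We keep his tuning conditions, writing $\xi_n\equiv\sup_x\|p^{b_n}(x)\|$.

ASSUMPTION 3.5: (i) *$\lambda_n\uparrow\infty$ and $\lambda_n\log\log n=o(n)$.* (ii) *$b_n\uparrow\infty$, $B_n\uparrow\infty$, and $b_nB_n^2\xi_n^2\log n=o(n)$.* (iii) *For each $\theta\in K_0$, the approximations in Assumption 3.4(i) satisfy $\sqrt{\lambda_n}\,\|A(\theta-\Pi_n\theta)\|_\infty\to0$.*

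THEOREM 3.2: *Suppose Assumptions 2.1, 2.2, 3.1–3.3, 3.4(i), and 3.5 are satisfied. The following holds conditionally on almost every sample sequence. Under $H_0$, $I_n^*(R)$ converges in law to the first limit in Theorem 3.1. Under $H_1$, $\lambda_n^{-1}I_n^*(R)$ converges in probability to the second limit in Theorem 3.1.*

## 4. CONCLUSION

Because the residual is affine in a parameter that ranges over a Hilbert ball, the limit theory of the test splits into two short parts. One is a central limit theorem in which the parameter does not appear, and the other is a limit in which nothing is random. Both parts rely on this structure, and we make no claim about nonlinear residuals or about uniformity over distributions.

## APPENDIX

### A. *Notation and Definitions*

We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ that does not depend on $n$, the data, or the function being bounded. We also use

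$$|g|_{1/2}\equiv\sup_{s\neq t}\frac{\|g(t)-g(s)\|}{\|t-s\|^{1/2}},\qquad d(f)\equiv\inf_{v\in V_\infty(T)}\|f-v\|_\infty,\qquad\Phi(g)\equiv\inf_{\theta\in K_0}d(g[\theta]).$$

Apart from elementary analysis and probability, Theorem 3.1 rests on four textbook facts.

**(F1)** *Sobolev and Morrey inequalities* (Adams and Fournier (2003, Theorem 4.12)). On a domain in $\mathbf R^{d}$ with the cone condition, and for $k>d/2$, each $f\in W^{k,2}$ has a continuous version with $\sup|f|\lesssim\|f\|_{W^{k,2}}$. On a cube $Q\subset\mathbf R^d$, each Lipschitz $f$ satisfies $|f|_{1/2}\lesssim\sum_{|\alpha|\le1}\|D^\alpha f\|_{L^{2d}(Q)}$.

**(F2)** *Khintchine–Kahane inequality* (Ledoux and Talagrand (1991, Theorem 4.7)). For independent fair signs $\sigma_i$, vectors $a_i$ in a Hilbert space, and $1\le r<\infty$, we have $(E\|\sum_i\sigma_ia_i\|^r)^{1/r}\le C_r(\sum_i\|a_i\|^2)^{1/2}$.

**(F3)** *Classical limit theorems* (Ledoux and Talagrand (1991, Corollary 7.10 and Theorem 10.5)). Integrable i.i.d. elements of a separable Banach space obey the strong law of large numbers. Square integrable i.i.d. elements of a separable Hilbert space obey the central limit theorem.

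**(F4)** *Extended continuous mapping theorem* (van der Vaart and Wellner (1996, Theorem 1.11.1)). Suppose $S_n\xrightarrow{\mathcal L}S$ in $\mathbb D$, and $f_n,f:\mathbb D\to\mathbf R$ are continuous with $f_n(g_n)\to f(g)$ whenever $g_n\to g$. Then $f_n(S_n)\xrightarrow{\mathcal L}f(S)$.

Theorem 3.2 uses one more.

**(F5)** Suppose a square integrable element of a separable Banach space obeys the central limit theorem, so that its normalized centered sums satisfy $S_n\xrightarrow{\mathcal L}S$. Then, almost surely, the bootstrap sums $S_n^*$ converge in conditional law to $S$ (Giné and Zinn (1990)), and $\|S_n\|=O(\sqrt{\log\log n})$ (Goodman, Kuelbs, and Zinn (1981, Theorem 4.1)).

### B. *Proofs*

PROOF OF LEMMA 2.1: Every derivative of $(1+x'x)^{\delta/2}$ is bounded by a multiple of $(1+x'x)^{\delta_0/2}$. For $|\alpha|\le m$, the product rule thus bounds the $W^{m_0,2}$ norm of $(1+x'x)^{\delta/2}D^\alpha\theta$ by a multiple of $\|\theta\|_s$. Hence $\|\theta\|_c\lesssim\|\theta\|_s$ by (F1). The Riesz representation theorem now supplies the uniformly bounded $\kappa_x$. The map $x\mapsto\kappa_x$ is weakly continuous, and so Borel, which proves (i).

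The same inequality makes $L$ continuous on $W^s$. Thus $K$ is a closed, bounded, convex subset of a Hilbert space, which gives (ii).

For (iii), let $\vartheta$ be the weak limit of a subsequence of $\theta_n$. By (i), this subsequence converges to $\vartheta$ pointwise and boundedly, so $\|\vartheta-\theta\|_{L^2}=0$. Both functions are continuous and $\mathcal X$ is the support of $X$, so $\vartheta=\theta$. Together with (ii), this proves (iii). *Q.E.D.*

LEMMA A.1: *Under Assumptions 2.1, 3.1(ii), and 3.2, $S_n$ converges in law in $\mathbb D$ to a centered Gaussian element $S$.*

PROOF: Since $\kappa_X$ is bounded, $E\|\eta\|^2<\infty$. By (F3), each vector $(S_n(t_1),\ldots,S_n(t_k))$ has a centered Gaussian limit in $\mathbb H^k$. It remains to prove tightness.

Let $\tilde S_n\equiv n^{-1/2}\sum_i\sigma_i\eta_iw(\cdot,z_i)$, with fair signs $\sigma_i$ independent of each other and of the data. The usual symmetrization, that is, Jensen's inequality with an independent copy of the sample, gives $E|S_n|_{1/2}\le2E|\tilde S_n|_{1/2}$.

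Condition on the data. Extend each $w(\cdot,z_i)$ to a fixed cube $Q\supseteq T$, keeping its bound and Lipschitz constant. Then $|D^\alpha w(t,z_i)|\le M$ for $|\alpha|\le1$ and almost every $t$. Put $r\equiv2d_t$. Applying (F1) to $\langle\tilde S_n(\cdot),e\rangle$ and taking the supremum over unit vectors $e\in\mathbb H$ yields

$$|\tilde S_n|_{1/2}\lesssim\sum_{|\alpha|\le1}\Big(\int_Q\Big\|\frac1{\sqrt n}\sum_{i=1}^n\sigma_i\eta_iD^\alpha w(t,z_i)\Big\|^r dt\Big)^{1/r}.$$

By Jensen's inequality and (F2), the expectation of the right side over the signs is $\lesssim(n^{-1}\sum_i\|\eta_i\|^2)^{1/2}$. Averaging over the data, we obtain

$$\sup_nE|S_n|_{1/2}<\infty. \tag{6}$$

Fix $\epsilon>0$ and a dense sequence $\{t_j\}$ in $T$. Since $S_n(t_j)$ converges in law, there are compact sets $C_j\subset\mathbb H$ with $P(S_n(t_j)\notin C_j)\le2^{-j}\epsilon$ for all $n$. By (6), there is a $c$ with $P(|S_n|_{1/2}>c)\le\epsilon$ for all $n$. The set $\{g:|g|_{1/2}\le c,\ g(t_j)\in C_j\text{ for all }j\}$ is compact in $\mathbb D$ by the diagonal argument of Arzelà and Ascoli. It contains each $S_n$ with probability at least $1-2\epsilon$. *Q.E.D.*

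PROOF OF THEOREM 3.1: Set $G(t,\theta)\equiv S[\theta](t)$. As a bounded linear image of $S$, this is a tight centered Gaussian process, and its covariance is the stated one. By (3), $I_n(R)=\Phi_n(S_n)^2$, where

$$\Phi_n(g)\equiv\inf_{\theta\in K_n}\max_{t\in T_n}\big|g[\theta](t)+\sqrt n\,\mu[\theta](t)\big|.$$

Assume $H_0$. The maps $\Phi_n$ and $\Phi$ are Lipschitz, and the claimed limit is $\Phi(S)^2$. By Lemma A.1 and (F4), it suffices to show that $\Phi_n(g_n)\to\Phi(g)$ for every nonrandom sequence $g_n\to g$ in $\mathbb D$.

*Step 1: Removing the grid.* The map $\pi_n$ sends $T$ onto $T_n$. Since $g$ is uniformly continuous, $\mu$ is Lipschitz, and $\sqrt n\rho_n\to0$, the difference $(g_n+\sqrt n\mu)\circ\pi_n-(g+\sqrt n\mu)$ tends to zero uniformly on $T$. Therefore

$$\Phi_n(g_n)=J_n+o(1),\qquad J_n\equiv\inf_{\theta\in K_n}\big\|g[\theta]+\sqrt n\,\mu[\theta]\big\|_\infty .$$

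*Step 2: Upper bound.* Fix $\theta\in K_0$ and $h\in N$, and let $\theta_n\equiv\Pi_n\theta+h/\sqrt n$. For large $n$ we have $\theta_n\in W_n^s$ and $L(\theta_n)=l$, and Assumption 3.4(iii) gives $\|\theta_n\|_s\le B$. Thus $\theta_n\in K_n$. Assumption 3.4(i), Lemma 2.1(iii), and (4) give $g[\theta_n]\to g[\theta]$. Since $\mu[\theta]=0$, Assumption 3.4(ii) gives

$$\sqrt n\,\mu[\theta_n]=\sqrt n\,A(\theta-\Pi_n\theta)-Ah\to-Ah .$$

Hence $\limsup J_n\le\|g[\theta]-Ah\|_\infty$. Taking the infimum over $\theta$ and $h$ shows $\limsup J_n\le\Phi(g)$.

*Step 3: Lower bound.* We first record that

$$\theta_n\in K\ \text{ and }\ \mu[\theta_n]\to0\quad\Longrightarrow\quad\liminf_{n\to\infty}d(g[\theta_n])\ge\Phi(g). \tag{7}$$

Indeed, by Lemma 2.1(ii), there is a subsequence that attains the lower limit and converges weakly to some $\theta\in K$. Along it, (4) gives $g[\theta_n]\to g[\theta]$ and $\mu[\theta]=0$, so $\theta\in K_0$ and (7) follows.

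Now choose $\theta_n\in K_n$ attaining $J_n$ to within $1/n$. Both $J_n$ and $g[\theta_n]$ are bounded, so $\mu[\theta_n]\to0$. Moreover, for any $\theta^*\in K_0$,

$$\mu[\theta_n]=A(\theta^*-\theta_n)=\lim_{j\to\infty}A(\Pi_j\theta^*-\theta_n)\in V_\infty(T),$$

because $\Pi_j\theta^*-\theta_n\in N$. As $V_\infty(T)$ is a linear space, it follows that $J_n+1/n\ge d(g[\theta_n])$. By (7), $\liminf J_n\ge\Phi(g)$, which proves the first claim.

*Step 4: The alternative.* By (F3), $\hat\mu_n\to\mu$ in $\mathbb D$ almost surely. Then $\hat\mu_n\circ\pi_n\to\mu$ uniformly, so

$$\sqrt{I_n(R)/n}=\inf_{\theta\in K_n}\|\mu[\theta]\|_\infty+o(1)\quad\text{a.s.}$$

We have $K_n\subseteq K$, and $\mu[\Pi_n\theta]\to\mu[\theta]$ for each $\theta\in K$ by Assumption 3.4(i). The infimum therefore converges to $\inf_{\theta\in K}\|\mu[\theta]\|_\infty$, which is attained by Lemma 2.1(ii) and (4). *Q.E.D.*

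PROOF OF THEOREM 3.2: We first show that, almost surely,

$$S_n^*\xrightarrow{\mathcal L^*}S,\qquad\sqrt{\lambda_n}\,\sup_{t\in T}\|\hat\mu_n(\pi_nt)-\mu(t)\|\to0,\qquad\sup_{h\in D_n}\|(\hat A_nh)\circ\pi_n-Ah\|_\infty\to0, \tag{8}$$

where $\mathcal L^*$ denotes the law given the sample. The first two statements follow from Lemma A.1 and (F5), using Assumptions 3.3 and 3.5(i) and the Lipschitz continuity of $\mu$.

For the third, note that for $h\in D_n$ both $\hat A_nh$ and $Ah$ have Lipschitz constant at most $MB_n\xi_n=o(\sqrt n)$. It is thus enough to bound $(\hat A_n-A)h$ on an $n^{-1/2}$-net of $T$ with $O(n^{d_t/2})$ points. At each such point $t$, and for each $j\le b_n$, Hoeffding's inequality gives

$$P\Big(|(\hat A_n-A)p_j(t)|>cM\xi_n\sqrt{\log n/n}\Big)\le2n^{-c^2/2}.$$

Take $c^2=d_t+6$. Assumption 3.5(ii) implies $b_n=O(n)$, so by the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$. By the Cauchy–Schwarz inequality, $|(\hat A_n-A)h|$ is then at most $cMB_n\xi_n\sqrt{b_n\log n/n}=o(1)$ on the net, uniformly over $h\in D_n$. This proves (8).

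Fix a sample sequence for which (8) holds, and assume $H_0$. Write (5) as $I_n^*(R)=\Psi_n(S_n^*)^2$, where $\Psi_n\ge0$ is now nonrandom and Lipschitz. If $g_n\to g$ in $\mathbb D$, then (8) and the triangle inequality in $\mathbf R^2$ give $\Psi_n(g_n)=J_n^*+o(1)$, where

$$J_n^*\equiv\inf_{\theta\in K_n,\,h\in D_n}\Big\|\big\{(g[\theta]-Ah)^2+\lambda_n\,\mu[\theta]^2\big\}^{1/2}\Big\|_\infty .$$

Given $\theta\in K_0$ and $h\in N$, the pair $(\Pi_n\theta,h)$ is feasible for large $n$. As in Step 2, $g[\Pi_n\theta]\to g[\theta]$, while $\sqrt{\lambda_n}\,\mu[\Pi_n\theta]\to0$ by Assumption 3.5(iii). Hence $\limsup J_n^*\le\Phi(g)$.

Conversely, let $(\theta_n,h_n)$ attain $J_n^*$ to within $1/n$. Since $J_n^*$ is bounded and $\lambda_n\to\infty$, we have $\mu[\theta_n]\to0$. Since $h_n\in N$, we have $J_n^*+1/n\ge d(g[\theta_n])$. Thus (7) gives $\liminf J_n^*\ge\Phi(g)$, and the first claim follows from (8) and (F4).

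Finally, dropping the first square in (5) gives the left inequality below, and taking $h=0$ gives the right one:

$$n^{-1}I_n(R)\le\lambda_n^{-1}I_n^*(R)\le n^{-1}I_n(R)+\lambda_n^{-1}(1+B)^2\|S_n^*\|^2 .$$

By (8), the last term tends to zero in conditional probability. Step 4, which used only part (i) of Assumption 3.4, then yields the second claim. *Q.E.D.*

## REFERENCES

ADAMS, R. A., AND J. J. F. FOURNIER (2003): *Sobolev Spaces* (Second Ed.). Amsterdam: Elsevier.

BIERENS, H. J. (1990): "A Consistent Conditional Moment Test of Functional Form," *Econometrica*, 58, 1443–1458.

CÁRCAMO, J., A. CUEVAS, AND L.-A. RODRÍGUEZ (2020): "Directional Differentiability for Supremum-Type Functionals: Statistical Applications," *Bernoulli*, 26, 2143–2175.

CHERNOZHUKOV, V., W. K. NEWEY, AND A. SANTOS (2023): "Constrained Conditional Moment Restriction Models," *Econometrica*, 91, 709–736.

GINÉ, E. (1975): "Invariant Tests for Uniformity on Compact Riemannian Manifolds Based on Sobolev Norms," *The Annals of Statistics*, 3, 1243–1266.

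GINÉ, E., AND J. ZINN (1990): "Bootstrapping General Empirical Measures," *The Annals of Probability*, 18, 851–869.

GOODMAN, V., J. KUELBS, AND J. ZINN (1981): "Some Results on the LIL in Banach Space With Applications to Weighted Empirical Processes," *The Annals of Probability*, 9, 713–752.

HONG, S. (2017): "Inference in Semiparametric Conditional Moment Models With Partial Identification," *Journal of Econometrics*, 196, 156–179.

JAIN, N. C., AND M. B. MARCUS (1975): "Central Limit Theorems for C(S)-Valued Random Variables," *Journal of Functional Analysis*, 19, 216–231.

LEDOUX, M., AND M. TALAGRAND (1991): *Probability in Banach Spaces*. Berlin: Springer.

LOH, I. (2026): "Inference Under Partial Identification With Minimax Test Statistics," arXiv:2401.13057, version of November 2026.

MARCUS, D. J. (1985): "Relationships Between Donsker Classes and Sobolev Spaces," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 69, 323–330.

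NEWEY, W. K., AND J. L. POWELL (2003): "Instrumental Variable Estimation of Nonparametric Models," *Econometrica*, 71, 1565–1578.

SANTOS, A. (2012): "Inference in Nonparametric Instrumental Variables With Partial Identification," *Econometrica*, 80, 213–275.

SHAPIRO, A. (1991): "Asymptotic Analysis of Stochastic Programs," *Annals of Operations Research*, 30, 169–186.

VAN DER VAART, A. W., AND J. A. WELLNER (1996): *Weak Convergence and Empirical Processes*. New York: Springer.

ZHU, Y. (2020): "Inference in Nonparametric/Semiparametric Moment Equality Models With Shape Restrictions," *Quantitative Economics*, 11, 609–636.

ZINN, J. (1977): "A Note on the Central Limit Theorem in Banach Spaces," *The Annals of Probability*, 5, 283–286.
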